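\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{{\mathbb R}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Lexicographic Characterizations of Sets\\ Determined by Their Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measurable subset of the $n$-dimensional cube is a set of uniqueness if it is determined by its one-dimensional marginals. For $n=2$ such sets were described by Lorentz in 1949. We describe them for every $n$ up to rearrangements and changes of scales on the axes: they are exactly the sets defined lexicographically by a linearly ordered family of functions $f_1(x_1)+\dots+f_n(x_n)$. The real line always suffices as the index set. For $n\ge3$ the orders that occur as ranks are, up to mutual embeddability, precisely the nonempty countable orders and the real line. In particular, well-ordered families, which underlie Kemperman's generalized additivity, do not suffice. They fail already for an explicit convex body in $\R^3$, whereas a strictly convex body is a set of uniqueness if and only if one bounded additive function defines it.
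\end{abstract}

\section{Introduction}

Let $I=(0,1)$ and $n\ge2$. The $i$-th \textit{marginal} of an integrable function on $I^n$ is its integral over all variables except $x_i$. A measurable set $S\subset I^n$ is called a \textit{set of uniqueness} if every measurable $\psi:I^n\to[0,1]$ with the same marginals as $1_S$ equals $1_S$ almost everywhere (a.e.). The same class results if only indicator functions $\psi$ are admitted \cite{GKRS,Kem}. We put $s=1$ on $S$ and $s=-1$ off $S$. Lebesgue measure is denoted by $|\cdot|$, and boundaries are taken in $I^n$.

A map $f$ from $I^n$ to a vector space is \textit{additive} if $f(x)=f_1(x_1)+\dots+f_n(x_n)$. We call it bounded, measurable or continuous when all $f_i$ are so. The set $S$ is \textit{additive} if $sf>0$ a.e. for some bounded measurable additive real function $f$.

The $n$-tuples of marginals of all functions $\psi:I^n\to[0,1]$ form an infinite-dimensional convex set $Z_n$, on which bounded measurable additive functions act as linear functions. The marginals of a set of uniqueness are an extreme point of $Z_n$, and those of an additive set are an exposed point. So it is natural to look for a lexicographic description of all sets of uniqueness.

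Let $\Lambda$ be a linearly ordered set. For $a\in\R^\Lambda$ we write $a\succ0$ if the set $\{t\mid a(t)\ne0\}$ has a least element, denoted by $v(a)$, and $a(v(a))>0$. The relation $a\succ b$ means $a-b\succ0$. This partial order is compatible with the linear operations, and for $a,b\succ0$
\begin{equation}\label{val}
a\succeq b\ \Longrightarrow\ v(a)\le v(b),\qquad
a\succ Nb\ \text{ for all }N\in{\mathbb N}\ \Longrightarrow\ v(a)<v(b).
\end{equation}

\begin{definition}\label{def1}
A \textit{representation of $S$ over $\Lambda$} is an additive map $F:I^n\to\R^\Lambda$ such that $s(x)F(x)\succ0$ for almost all $x$. A set that has a representation is called \textit{step-additive}. We say that $S$ has \textit{rank} $\Lambda$ if $S$ has a representation over $\Lambda$, and $\Lambda$ embeds in every linear order over which $S$ has a representation.
\end{definition}

Thus a representation is an ordered family of real additive functions, and the first of them that does not vanish at $x$ decides whether $x\in S$. No measurability is required of these functions. The rank, when it exists, is unique up to mutual embeddability.

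A \textit{bad configuration} of $S$ consists of points $x^1,\dots,x^k\in\inte S$ and $y^1,\dots,y^k\in\inte(I^n\setminus S)$, $k\ge1$, such that for each $i$ the list $x_i^1,\dots,x_i^k$ is a permutation of $y_i^1,\dots,y_i^k$. Repetitions are allowed. A set $U\subset I^n$ is \textit{monotone} if $x\in U$ and $x\le y\in I^n$ imply $y\in U$. Inequalities between points, strict or not, are understood in every coordinate. A \textit{change of scales} is a map $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where the $\varphi_i$ are increasing homeomorphisms of $[0,1]$. With the uniform topology these maps form a completely metrizable space $\Phi$.

Lorentz \cite{Lor} showed that planar sets of uniqueness are the rearrangements of monotone sets. Fishburn, Lagarias, Reeds and Shepp \cite{FLRS} proved that additivity is sufficient for uniqueness, that the absence of bad configurations is necessary, and that planar sets of uniqueness are additive. For $n\ge3$ Kemperman found non-additive sets of uniqueness (see \cite{FLRS}). In \cite{Kem} he introduced \textit{generalized additivity}, which in our terms is a representation over a well-ordered set, subject to integrability conditions. It is sufficient for uniqueness, and it is necessary in moment problems with finitely many constraints. Kellerer \cite{Kel} gave a criterion for general moment problems in terms of a hull of the space of test functions under extended weak limits. Sets of uniqueness also describe the Pareto optimal information structures of \cite{HST}. To our knowledge, it has remained undecided for $n\ge3$ whether every set of uniqueness is generalized additive.

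The finite-dimensional case of Kemperman's result corresponds to the theorem of Mart\'{\i}nez-Legaz \cite{ML} on lexicographically exposed faces. Answering a question from \cite{DR}, Gorokhovik \cite{Gor} extended that theorem to all real vector spaces by using step-affine functions, whose index sets need not be well-ordered. We show that this freedom is exactly what the marginal problem requires.

Every set of uniqueness is a rearrangement of a monotone one. Theorem \ref{thA} states that a monotone set becomes a set of uniqueness after a change of scales if and only if it is step-additive. Theorem \ref{thB} determines all ranks. Theorem \ref{thC} gives a convex set of uniqueness for which a well-ordered procedure cannot make even its first step. Theorem \ref{thD} characterizes the strictly convex sets of uniqueness, with no change of scales.

\section{Some properties of sets of uniqueness}

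The facts in this section are essentially known \cite{FLRS,Kem,Kel,Scott}, and we prove them in the form needed below. In the vector space with basis $e_{i,r}$, $1\le i\le n$, $r\in I$, put $\delta(x)=\sum_ie_{i,x_i}$. The condition on the coordinates of a bad configuration then reads $\sum_j\delta(x^j)=\sum_j\delta(y^j)$.

\begin{proposition}\label{pr1}
Let $S\subset I^n$ be measurable.

$(i)$ If for every $\varepsilon>0$ there is a bounded measurable additive $f$ with $\int(1-sf)_+<\varepsilon$, then $S$ is a set of uniqueness. In particular, additive sets are sets of uniqueness.

$(ii)$ If $S$ is a set of uniqueness or is step-additive, then it has no bad configuration.

$(iii)$ If $S$ has no bad configuration and $P\subset I^n\setminus\partial S$ is finite, then $sf\ge1$ on $P$ for some continuous additive function $f$ on $[0,1]^n$.

$(iv)$ If $S$ is monotone, then $|\partial S|=0$.
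\end{proposition}

\textit{Proof.}
$(i)$ Let $\psi:I^n\to[0,1]$ have the marginals of $S$ and put $h=1_S-\psi$. Then $h=s|h|$, $|h|\le1$ and $\int hf=0$. Hence $\int|h|=\int|h|(1-sf)<\varepsilon$. For an additive set use large multiples of the defining function.

$(ii)$ Take a bad configuration and a small cube $B$ centered at the origin. The function $1_S+k^{-1}\sum_j(1_{y^j+B}-1_{x^j+B})$ shows that $S$ is not a set of uniqueness. If $F$ were a representation, then for almost all $b\in B$ we would have $0\prec\sum_jF(x^j+b)=\sum_jF(y^j+b)\prec0$.

$(iii)$ Suppose that a nontrivial nonnegative combination of the vectors $s(x)\delta(x)$, $x\in P$, vanishes. These vectors have integer coordinates, so the coefficients can be taken to be integers. This gives a bad configuration. Hence the origin is outside the convex hull of these vectors, and some linear function $l$ is at least $1$ on all of them. Interpolate the finitely many relevant values $f_i(r)=l(e_{i,r})$ continuously.

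$(iv)$ If $x\in\partial S$ and $x<y\in I^n$, then $y\in\inte S$. Thus each line parallel to $(1,\dots,1)$ meets $\partial S$ at most once. \hfill$\square$

\begin{proposition}\label{pr2}
For every set of uniqueness $S$ there are measure-preserving Borel maps $\pi_i:I\to I$ and a monotone set of uniqueness $U$ such that $S=\pi^{-1}(U)$ up to a null set, where $\pi(x)=(\pi_1(x_1),\dots,\pi_n(x_n))$.
\end{proposition}

\textit{Proof.}
By Ryff's theorem \cite{Ryff}, each marginal of $S$ has the form $p_i^*\circ\pi_i$ a.e., with $p_i^*$ nondecreasing and $\pi_i$ measure-preserving. Write the conditional expectation of $1_S$ given $\pi$ as $\psi\circ\pi$. The marginals of $\psi$ are the $p_i^*$. For any $\psi':I^n\to[0,1]$ with these marginals, $\psi'\circ\pi$ has the marginals of $S$ and so equals $1_S$ a.e. Hence $\psi=1_U$ for a set of uniqueness $U$, and $S=\pi^{-1}(U)$ a.e.

Fix $i$ and let $U_r$ be the section of $U$ at $x_i=r$. Denoting the other variables by $y$, put
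$$
h(r,y)=\int_0^1\Big(|U_r\setminus U_t|\,1_{U_t\setminus U_r}(y)-|U_t\setminus U_r|\,1_{U_r\setminus U_t}(y)\Big)\,dt .
$$
The integrand has integral zero in $y$ and is antisymmetric in $(r,t)$, so all marginals of $h$ vanish. Also $0\le1_U+h\le1$. Therefore
$$
0=\int|h|=2\iint|U_r\setminus U_t|\,|U_t\setminus U_r|\,dr\,dt .
$$
Since $p_i^*$ is nondecreasing, $|U_r\setminus U_t|=0$ for almost all $r<t$. This holds for each $i$, so the averages of $1_U$ over small cubes are nondecreasing functions of the center. The density points of $U$ therefore form a monotone set, and we replace $U$ by it. \hfill$\square$

\smallskip
To deal with exceptional null sets we shall use \textit{random grids}. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a probability measure and $G$ a Borel set with $\mu(G)=1$. Let $D_i$ consist of a sequence of random points with law $\mu_i$, all the points being independent. Almost surely $D=\prod D_i\subset G$. By Fubini's theorem, almost surely also
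\begin{equation}\label{grid}
\textstyle\prod_i(D_i\cup\{x_i\})\subset G\quad\text{for $\mu$-almost all }x .
\end{equation}

\section{The characterization of sets of uniqueness by step-additivity}

We use the following case of Gorokhovik's characterization of faces by step-affine functions \cite{Gor}. If $\{0\}$ is a proper face of a convex set $Q$ in a real vector space $X$, then there are a linear order $\Lambda$ and a linear map $L:X\to\R^\Lambda$ such that $\succ$ is total on $L(X)$ and $L(x)\succ0$ for all $x\in Q\setminus\{0\}$.

Let $\mathbb H$ be the space of functions $\R\to\R$ with well-ordered support. It is totally ordered by $\succ$. The indicator of an index $t$ is denoted by $\mathbf e_t$. The first step in the next proof is the classical description of ordered spaces of countable dimension \cite{Erd}.

\begin{proposition}\label{pr3}
Let $V\subset\R^\Lambda$ be a subspace of at most countable dimension on which $\succ$ is total. Then $V$ embeds in $\mathbb H$ as an ordered vector space so that, whenever $a_1\preceq a_2\preceq\dots$ and $b_1\succeq b_2\succeq\dots$ lie in $V$ and $a_k\prec b_k$, there is $z\in\mathbb H$ with $a_k\preceq z\preceq b_k$ for all $k$. If the $a_k,b_k$ range over a fixed countable set, then $z(t)$ can be chosen to be a Borel function of the two sequences and of $t$.
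\end{proposition}

\textit{Proof.}
First we find a basis of $V$ consisting of positive vectors with distinct leading indices. Suppose finitely many such vectors are chosen, and take the next generator outside their span. If its leading index is that of a chosen vector, subtract a multiple of the latter to increase this index. After finitely many steps the index is new, and we adjust the sign. This identifies $V$ with the lexicographically ordered space of finitely supported functions on a countable order $\Gamma$.

Take summable weights $w_\gamma>0$. For an initial segment $\Delta\subset\Gamma$ put $c(\Delta)=\sum_{\gamma\in\Delta}w_\gamma$. Identify $\gamma$ with the real number $c(\{\beta\mid\beta<\gamma\})+w_\gamma/2$. Then $V\subset\mathbb H$, and $c(\Delta)$ lies strictly between $\Delta$ and $\Gamma\setminus\Delta$.

Given the sequences, let $\Delta$ be the set of $\gamma\in\Gamma$ such that, for some $k$, the vectors $a_k$ and $b_k$ agree at all indices $\le\gamma$. All later terms then have the same values at these indices. These values define a function $p$ on $\Delta$, which we extend by zero. Its support is finite below each $\gamma\in\Delta$, so $p\in\mathbb H$. Moreover,
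\begin{equation}\label{sand}
a_k|_\Delta\preceq p\preceq b_k|_\Delta\quad\text{for all }k .
\end{equation}

Suppose both relations in \eqref{sand} are equalities for some $k$, and hence for all large $k$. For these $k$ the index $v(b_k-a_k)$ is the least element $\gamma$ of $\Gamma\setminus\Delta$. Also $a_k(\gamma)<b_k(\gamma)$, the left side is nondecreasing in $k$, and the right side is nonincreasing. In this case we add $\gamma$ to $\Delta$ and put $p(\gamma)=\lim a_k(\gamma)$.

Now \eqref{sand} holds in every case, and at least one of its two relations is strict for all $k$. If the left one is, take $z=p-\mathbf e_{c(\Delta)}$. Otherwise take $z=p+\mathbf e_{c(\Delta)}$. The construction involves only countable quantifiers, limits and sums, which gives the last assertion. \hfill$\square$

\begin{theorem}\label{thA}
For a monotone set $U\subset I^n$ the following statements are equivalent:

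$(a)$ $\varphi(U)$ is a set of uniqueness for some $\varphi\in\Phi$;

$(b)$ $\varphi(U)$ is a set of uniqueness for all $\varphi$ in a dense $G_\delta$ subset of $\Phi$;

$(c)$ $U$ has no bad configuration;

$(d)$ $U$ is step-additive;

$(e)$ there are strictly increasing maps $F_i:I\to\mathbb H$, with $F_i(r)(t)$ Borel in $(r,t)$, such that $s(x)\sum_iF_i(x_i)\succ0$ for every $x\in I^n\setminus\partial U$.
\end{theorem}

\textit{Proof.}
Changes of scales preserve bad configurations. So Proposition \ref{pr1} gives $(b)\Rightarrow(a)\Rightarrow(c)$ and $(e)\Rightarrow(d)\Rightarrow(c)$.

$(c)\Rightarrow(b)$. Identify $\varphi_i$ with the probability measure $d\varphi_i$ on $[0,1]$. Then $\Phi$ becomes a dense subspace of the space of $n$-tuples of probability measures with the weak topology. Put $\mu_\varphi=\bigotimes d\varphi_i$. Let $W_m$ be the set of $\varphi\in\Phi$ such that
$$
\int(1-sf)_+\,d\mu_\varphi<1/m
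$$
for some continuous additive $f$ on $[0,1]^n$. The integrand is bounded and is continuous at the points of $I^n\setminus\partial U$. This set has full $\mu_\varphi$-measure by Proposition \ref{pr1}$(iv)$ applied to $\varphi(U)$. Hence the integral is continuous in $\varphi$, and $W_m$ is open.

To prove density, take a weakly open set $O$ containing some $\varphi\in\Phi$. Empirical measures of a random grid give a tuple $\nu\in O$ of finitely supported measures whose product is carried by a finite set $P\subset I^n\setminus\partial U$. Choose $f$ for $P$ by Proposition \ref{pr1}$(iii)$. The integrand vanishes on $P$ and is continuous at its points. So all elements of $\Phi$ sufficiently close to $\nu$ belong to $O\cap W_m$.

By Baire's theorem $\bigcap_mW_m$ is a dense $G_\delta$ set. For its elements, Proposition \ref{pr1}$(i)$ applies to $\varphi(U)$ with the functions $f\circ\varphi^{-1}$.

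$(c)\Rightarrow(e)$. Let $X$ be the span of the $e_{i,q}$ with $q$ rational. Consider the vectors $s(x)\delta(x)$ for rational points $x\notin\partial U$, together with the vectors $e_{i,r}-e_{i,q}$ for rational $q<r$. We claim that no nontrivial nonnegative combination of them vanishes. Otherwise, passing to integer coefficients, we get a nontrivial identity
$$
\sum_j\delta(x^j)+\sum_l(e_{i_l,r_l}-e_{i_l,q_l})=\sum_j\delta(y^j)
$$
with $x^j\in\inte U$ and $y^j\in\inte(I^n\setminus U)$. Summing the coefficients belonging to one axis shows that there are equally many points $x^j$ and $y^j$. Their number is positive, as the linear function $e_{i,q}\mapsto q$ shows. For each $i$ and $\theta$, no more of the numbers $x_i^j$ than of the numbers $y_i^j$ exceed $\theta$. Hence we can increase the $x^j_i$ so that they become a permutation of the $y^j_i$. Since $\inte U$ is monotone, this produces a bad configuration. The claim is proved.

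Thus $\{0\}$ is a proper face of the cone $Q$ of nonnegative combinations of these vectors. Take $L$ from Gorokhovik's theorem and embed $V=L(X)$ in $\mathbb H$ by Proposition \ref{pr3}. The maps $q\mapsto L(e_{i,q})$ are strictly increasing. For $r\in I$ choose rationals $q_k\uparrow r$ and $q_k'\downarrow r$ in $I\setminus\{r\}$, in a Borel manner. Proposition \ref{pr3} gives a Borel choice of $F_i(r)\in\mathbb H$ such that
$$
L(e_{i,q})\preceq F_i(r)\preceq L(e_{i,q'})\quad\text{for all rational }q<r<q' .
$$
In particular, $F_i$ is strictly increasing. If $x\in\inte U$, choose a rational point $q<x$ in $\inte U$. Then $\sum_iF_i(x_i)\succeq L(\delta(q))\succ0$. Interior points of the complement are treated in the same way. \hfill$\square$

\smallskip
That conditions like $(c)$ yield additive representations with non-Archimedean values is known in measurement theory \cite{Nar}. The new points are their equivalence with $(a)$ and $(b)$, and the Borel representation over $\R$. Composing the latter with the map $\pi$ of Proposition \ref{pr2}, we obtain a statement that involves no change of scales.

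\begin{corollary}\label{cor1}
Every set of uniqueness has a Borel representation over $\R$.
\end{corollary}

The change of scales in $(a)$ cannot be omitted.

\begin{example}\label{ex1}
The set $E=\{(x,y,z)\in I^3\mid z<\max(x,y)\}$ is monotone after reversal of the third axis. It has no bad configuration. Indeed, the largest coordinate in such a configuration could be neither the third coordinate of a point of $E$, nor the first or second coordinate of an interior point of the complement.

Let $\rho_k$ be the uniform probability measure on $(1-\frac1k,1-\frac1{k+1})$. The measures
$$
\sum_{j\ge0}2^{-j-1}(\rho_{2j+3}\otimes\rho_1+\rho_1\otimes\rho_{2j+3})\otimes\rho_{2j+2},
\qquad
\sum_{j\ge0}2^{-j}\rho_{2j+1}\otimes\rho_{2j+1}\otimes\rho_{2j+2}
$$
have equal marginals and bounded densities. The first is carried by $E$ and the second by its complement. Hence $E$ is not a set of uniqueness, although by Theorem \ref{thA} the set $\varphi(E)$ is one for generic $\varphi$.
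\end{example}

\section{The characterization of ranks of sets of uniqueness}

\begin{proposition}\label{pr4}
Suppose that a set of uniqueness $S$ has a representation over $\Lambda$ and that $\R$ does not embed in $\Lambda$. Then $S$ has a representation over a countable subset of $\Lambda$.
\end{proposition}

\textit{Proof.}
Let $F$ be the representation, and take $\pi$ and $U$ from Proposition \ref{pr2}. Let $G$ be a Borel set of full measure on which $sF\succ0$, $\pi(x)\notin\partial U$, and $1_S=1_U\circ\pi$. Choose a grid $D\subset G$ satisfying \eqref{grid}, with every $\pi_i(D_i)$ dense. Call $x$ \textit{regular} if the inclusion in \eqref{grid} holds at $x$. Points of $D$ are regular.

We first make $F$ monotone relative to the grid. For $r$ such that $\{r\}\times\prod_{j\ne i}D_j\subset G$, put
$$
\textstyle N_i(r)=\{y\in\prod_{j\ne i}D_j\mid(r,y)\in S\}.
$$
If $\pi_i(r)\le\pi_i(r')$, then $N_i(r)\subset N_i(r')$. If this inclusion is strict, then $F_i(r)\prec F_i(r')$. For each value of $N_i$ attained on $D_i$, fix a point $d\in D_i$ attaining it, and replace $F_i(r)$ by $F_i(d)$ whenever $N_i(r)=N_i(d)$.

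This preserves $sF\succ0$ at regular points. Indeed, replace the coordinates one at a time. If $(r,y),(d,y)\in G$ had different signs, the same would hold with $y$ replaced by a grid point whose image under $\pi$ is close to that of $y$. This contradicts $N_i(r)=N_i(d)$. After the replacement, for regular $x$ and $d\in D$,
\begin{equation}\label{mon}
\pi(d)\le\pi(x)\Rightarrow F(d)\preceq F(x),\qquad \pi(x)\le\pi(d)\Rightarrow F(x)\preceq F(d).
\end{equation}

For regular $x$ put $\tau(x)=v(s(x)F(x))$, and enumerate $\Lambda_0=\tau(D)$ as $\{t_k\}$. It suffices to show that $\tau(x)\in\Lambda_0$ a.e. We do this on $S$; the complement is symmetric. The function
$$
c(t)=\sum_{t_k<t}2^{-k}+\sum_{t_k\le t}2^{-k}
$$
is nondecreasing on $\Lambda$, and $c(t)=c(t_k)$ only for $t=t_k$. For $z\in\inte U$ put
$$
m(z)=\inf\{c(\tau(d))\mid d\in D\cap S,\ \pi(d)<z\}.
$$
The sublevel sets of $m$ are monotone. By Proposition \ref{pr1}$(iv)$, $m$ is continuous a.e. and each of its level sets has null boundary. Let $x\in S$ be regular and $z>\pi(x)$. Using a grid point $d'$ with $\pi(x)<\pi(d')<z$, we get from \eqref{val} and \eqref{mon} that $m(z)\le c(\tau(x))\le m(\pi(x))$. Therefore
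\begin{equation}\label{cm}
c(\tau(x))=m(\pi(x))\quad\text{if $m$ is continuous at }\pi(x).
\end{equation}

Suppose that the distribution of $m$ is not purely atomic. By Lusin's theorem there is a compact set of positive measure on which the equality \eqref{cm} holds and $m\circ\pi$ is continuous and avoids the atoms. Its image is an uncountable compact subset of $c(\Lambda)$, so it contains an order-isomorphic copy of $\R$. Choosing preimages under $c$ embeds $\R$ in $\Lambda$, a contradiction.

Thus, for almost every $x\in S$, the function $m$ is constant on an open neighborhood of $\pi(x)$. This neighborhood contains $\pi(d)$ for some $d\in D\cap S$. By \eqref{cm} we have $c(\tau(x))=c(\tau(d))$, and so $\tau(x)=\tau(d)\in\Lambda_0$. \hfill$\square$

\begin{theorem}\label{thB}
Let $n\ge3$. A nonempty linear order $\Lambda$ is the rank of a set of uniqueness in $I^n$ if and only if it is at most countable or is mutually embeddable with $\R$.
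\end{theorem}

\textit{Proof.}
\textit{Necessity.} By Corollary \ref{cor1} a rank $\Lambda$ embeds in $\R$. If $\R$ does not embed in $\Lambda$, then by Proposition \ref{pr4} the order $\Lambda$ embeds in a countable one.

\textit{Sufficiency.} We may take $n=3$. Indeed, multiplication by $I^{n-3}$ preserves uniqueness (integrate out the extra variables) and the rank (restrict to a typical section).

\textit{The real line.} Choose $\varphi$ such that $\varphi(E)$ is a set of uniqueness, with $E$ as in Example \ref{ex1}. It has a representation over $\R$. Adding zero functions gives one over any order containing $\R$.

Consider any representation over an order $\Lambda'$, and write its composition with $\varphi$ as $A(x)+B(y)-C(z)$. A random grid for $\mu_\varphi$ gives countable dense sets $D_2,D_3$ and a Borel set $T$ of full $d\varphi_1$-measure such that the signs are correct on all of $T\times D_2\times D_3$. All coordinates below are taken from these sets.

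If $x<x'$ and $y'<x'$, choose $z$ strictly between $\max(x,y')$ and $x'$. Then $A(x')+B(y)\succ C(z)\succ A(x)+B(y')$ for any $y$. Together with the symmetric argument this gives
\begin{align*}
A(x')-A(x)&\succ B(y')-B(y)&&\text{if }\max(x,y')<x',\\
B(y')-B(y)&\succ A(x')-A(x)&&\text{if }\max(y,x')<y'.
\end{align*}
Taking $y=y'$ shows that $A$ is strictly increasing.

Fix $x_0\in T$ and let $x_0<x<x'$. Choose $y<y'$ with $x<y'<x'$, and divide $[x,x']$ into $N$ intervals whose right endpoints exceed $y'$. The increment of $A$ on each of them exceeds $B(y')-B(y)$, which exceeds $A(x)-A(x_0)$. Hence $A(x')-A(x_0)\succ N(A(x)-A(x_0))$ for all $N$. By \eqref{val}, the map $x\mapsto v(A(x)-A(x_0))$ is strictly decreasing on $T\cap(x_0,1)$. This uncountable Borel set contains a Cantor set. Hence $\R$ embeds in $\Lambda'$.

\textit{Countable orders.} Let $\mathcal G$ be the group of finitely supported integer-valued functions on $\Lambda$. Enumerate $\mathcal G$ as $(g_m)_{m\ge1}$ and $\frac12\mathcal G\setminus\mathcal G$ as $(g'_m)_{m\ge1}$.

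There are finitely many sign patterns $s$ on $\{1,\dots,m\}^3$. Choose $M_m\ge1$ so that each pattern admitting an additive $f$ with $sf\ge1$ admits one with all $|f_i|\le M_m$. Take $1=r_0>r_1>\dots>0$ with $M_mr_m\to0$, and put $J_m=(r_m,r_{m-1})$. Define
$$
F=g_k+g_l+g'_m\ \text{ on }J_k\times J_l\times J_m,\qquad S_\Lambda=\{F\succ0\}.
$$
As $F$ does not vanish on these boxes, it is a representation of $S_\Lambda$ over $\Lambda$.

Apply Proposition \ref{pr1}$(ii)$ and $(iii)$ to the centers of the boxes in $(r_m,1)^3$. We obtain an additive $f$, constant on these boxes, with $sf\ge1$ on them. We may assume $|f_i|\le M_m$ everywhere. Then $\int(1-sf)_+\le3r_m(1+3M_m)\to0$, so $S_\Lambda$ is a set of uniqueness.

Now take any representation over an order $\Lambda'$. Choose from a random grid one point of each $J_m$ on each axis. We get maps $A,B,C$ into $\R^{\Lambda'}$ such that $A(a)+B(b)+C(c)$ has the sign of $a+b+c$ for all $a,b\in\mathcal G$ and $c\in\frac12\mathcal G\setminus\mathcal G$. If $a'-a\succ b'-b$, put $t=v(a'-a-b'+b)$ and $c=-a-b'-\mathbf e_t/2$. Then $a'+b+c\succ0\succ a+b'+c$, and hence
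$$
A(a')-A(a)\succ B(b')-B(b).
$$
The same holds with $A$ and $B$ interchanged. In particular, $A$ is strictly increasing.

Put $\alpha_t=A(\mathbf e_t)-A(0)\succ0$ and let $t<u$ in $\Lambda$. Each increment $A(a+3\mathbf e_u)-A(a)$ exceeds $B(2\mathbf e_u)-B(0)$, which exceeds $\alpha_u$. Since $\mathbf e_t\succ3N\mathbf e_u$, we get $\alpha_t\succ N\alpha_u$ for all $N$. By \eqref{val}, the map $t\mapsto v(\alpha_t)$ embeds $\Lambda$ in $\Lambda'$. \hfill$\square$

\begin{corollary}
For $n\ge3$ every nonzero countable ordinal is the rank of a set of uniqueness. The sets of uniqueness that have a representation over a well-ordered set do not form an analytic subset of $L^1(I^n)$.
\end{corollary}

\textit{Proof.}
Only the second assertion needs a proof. Let $\Lambda$ range over the linear orders on $\mathbb N$, with the enumerations and intervals above kept fixed. The sign on each box depends on finitely many comparisons, so $\Lambda\mapsto1_{S_\Lambda}$ is continuous. The preimage of the class in question is the set of well-orders of $\mathbb N$, which is not analytic \cite{Kec}. \hfill$\square$

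\section{Convex sets of uniqueness}

The following construction is modeled on ordinal sums of triangular norms \cite{KMP}. Put $b_k=2^{1-5^k}$ and $a_k=b_k^2$ for $k\ge0$. For $k\ge1$ let $x_k,y_k,z_k$ be the numbers
$$
\frac{x-a_k}{a_{k-1}-a_k},\qquad\frac{y-a_k}{a_{k-1}-a_k},\qquad\frac{z-b_k}{b_{k-1}-b_k},
$$
truncated to $[0,1]$. Let $H(p,q)=2pq/(p+q)$, with $H(0,0)=0$. Define
$$
g(x,y)=\sum_{k\ge1}(b_{k-1}-b_k)H(x_k,y_k),\qquad K=\{(x,y,z)\in I^3\mid z<g(x,y)\}.
$$

\begin{theorem}\label{thC}
The set $K$ is a convex set of uniqueness. Every real additive function that is nonnegative a.e. on $K$ and nonpositive a.e. on $I^3\setminus K$ vanishes a.e. The rank of $K$ is the order of the negative integers. In particular, $K$ is not generalized additive.
\end{theorem}

\textit{Proof.}
\textit{Convexity.} The function $g$ is continuous, and
\begin{equation}\label{gk}
g=b_k+(b_{k-1}-b_k)H(x_k,y_k)\quad\text{when }a_k\le\min(x,y)\le a_{k-1}.
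\end{equation}
The right side is concave for $x,y>a_k$, because $H$ is concave and nondecreasing. Put
$$
\sigma_k=\frac{b_{k-1}-b_k}{a_{k-1}-a_k}=\frac1{b_{k-1}+b_k}.
$$
Then $\sigma_{k+1}\ge16\sigma_k$. On the ray $x=a_k$, $y>a_k$, the one-sided gradient of $g$ is $(\sigma_{k+1}/2,0)$ from the left and $(2\sigma_k,0)$ from the right. So the derivative of $g$ along a segment jumps down when the segment crosses this ray. The same holds for the symmetric ray. Thus $g$ is concave on every segment that is not parallel to an axis and misses the points $(a_k,a_k)$. By continuity $g$ is concave, and $K$ is convex.

\textit{Uniqueness.} Put $R_k=(a_k,1)^2\times(b_k,1)$, so that $R_0=\varnothing$. Fix $k\ge1$ and let
$$
X=1/x_k-1,\qquad Y=1/y_k-1,\qquad Z=2(1/z_k-1),
$$
with values in $[0,\infty]$. The function $f_k=Z-X-Y$ is finite on $R_k$ and vanishes on $R_{k-1}$. We have
\begin{equation}\label{sign}
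sf_k>0\quad\text{a.e. on }R_k\setminus R_{k-1}.
\end{equation}
Indeed, a.e. on this set one of three cases occurs. If $z>b_{k-1}$ and $\min(x,y)<a_{k-1}$, both $s$ and $f_k$ are negative. If $z<b_{k-1}$ and $\min(x,y)>a_{k-1}$, both are positive. If $z<b_{k-1}$ and $\min(x,y)<a_{k-1}$, then by \eqref{gk} the inequality $z<g$ means $2/z_k>1/x_k+1/y_k$.

Let $\psi:I^3\to[0,1]$ have the marginals of $K$. Let $\mu$ be the measure with density $|1_K-\psi|\le1$, and put $m_k=\mu(I^3\setminus R_k)$. We claim that
\begin{equation}\label{rec}
m_{k-1}\le21\,m_k^{1/4}.
\end{equation}
Take $L\ge1$, put $M=L^2$, and consider the additive function
$$
f=\min(Z,M)-\min(X,M)-\min(Y,M).
$$
It satisfies $|f|\le2M$ and $\int sf\,d\mu=0$.

Almost everywhere on $R_k\setminus K$ we have $Z\le X+Y$, and hence $f\le0$. Almost everywhere on $R_k\cap K$ we have $Z\ge X+Y$. There $f<0$ is possible only if $Z>M$ and $\max(X,Y)>M/2$. This part of $R_k$ has volume at most $8/M^2$, and $f\ge-M$ on it. Consequently,
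\begin{equation}\label{est}
\int_{R_k}(sf)_+\,d\mu\le8/M+2Mm_k .
\end{equation}

The part of $R_k$ where $\max(X,Y,Z)>M$ has volume at most $4/M\le4/L$. The part of $R_k\setminus R_{k-1}$ where $|f_k|<1/L$ has volume at most $6/L$. To see this, note that a.e. on it one of $x_k,y_k,z_k$ lies in $(0,1)$. On that range $f_k$ is monotone in the corresponding variable, with derivative of modulus at least $1$. Almost everywhere on the rest of $R_k\setminus R_{k-1}$ we have $sf=|f_k|\ge1/L$. Thus \eqref{est} yields
$$
m_{k-1}-m_k\le10/L+L(8/M+2Mm_k)=18/L+2L^3m_k .
$$
Taking $L=m_k^{-1/4}$, or letting $L\to\infty$ if $m_k=0$, we obtain \eqref{rec}.

Since $m_k\le2a_k+b_k\le3b_k$, iteration of \eqref{rec} gives
$$
\mu(I^3)=m_0\le21^{4/3}(3b_k)^{4^{-k}}\longrightarrow0\quad(k\to\infty).
$$
Hence $\psi=1_K$ a.e.

\textit{Absence of a separating function.} We show the following: if $D_1,D_2,D_3$ are dense in $I$ and a real function $f=A(x)+B(y)-C(z)$ satisfies $sf\ge0$ on $D=\prod D_i$, then $f=0$ on $D$.

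Let $y,y'\in D_2$ and choose $k$ with $a_k<\min(y,y')$. For $x<x'<a_k$ in $D_1$ we have $g(x,y')=g(x,y)<g(x',y)$. A point $z\in D_3$ strictly between these two values gives $A(x)+B(y')\le C(z)\le A(x')+B(y)$. So
$$
B(y')-B(y)\le A(x')-A(x).
$$
Divide a fixed interval $[x,x']$ into $N$ parts by points of $D_1$, add these inequalities and let $N\to\infty$. This gives $B(y')\le B(y)$. As $y,y'$ were arbitrary, $B$ is constant on $D_2$. Likewise $A$ is constant on $D_1$. For each $z\in D_3$ the function $g$ takes values above and below $z$ on $D_1\times D_2$, so $C(z)=A+B$. Thus $f=0$ on $D$. Applying this to the grids in \eqref{grid} proves the second assertion of the theorem.

\textit{The rank.} Replace the infinite values of $X,Y,Z$ by zero. By \eqref{sign}, the family $\dots,f_3,f_2,f_1$ is then a representation of $K$ over the negative integers.

Let $F$ be any representation, with correct signs on a dense grid $D$. If the set of indices $v(s(x)F(x))$, $x\in D$, had a least element, the corresponding coordinate $f$ of $F$ would satisfy $sf\ge0$ on $D$ without vanishing identically there. This is impossible. Hence the index set contains an infinite decreasing sequence. \hfill$\square$

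\smallskip
In geometric terms, the marginals of $K$ are an extreme point of $Z_3$ that lies in no proper face exposed by an integrable additive function. Strict convexity excludes this behavior. The Archimedean step in the next proof follows the pattern of additive conjoint measurement \cite{KLST}.

\begin{theorem}\label{thD}
Let $n\ge3$ and let $S\subset I^n$ be a compact convex set with nonempty interior whose boundary contains no segment. The following statements are equivalent:

$(a)$ $S$ is a set of uniqueness;

$(b)$ $S$ has no bad configuration;

$(c)$ $S$ is additive.
\end{theorem}

\textit{Proof.}
By Proposition \ref{pr1} only $(b)\Rightarrow(c)$ needs a proof. For each axis, the sections $S_r$ at interior levels $x_i=r$ are nested. Otherwise points of $\inte S_r\setminus S_t$ and $\inte S_t\setminus S_r$ would give a bad configuration with $k=2$. The two end sections are points, and the section of largest volume contains all the others.

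Move the level of this largest section to $0$ on every axis. Then $S$ and $\inte S$ are preserved by replacing a coordinate with $0$. In particular, $0\in\inte S$, and the gauge $\rho$ of $S$ is nondecreasing in each $|x_i|$ on every orthant. It is strictly increasing, because the boundary contains no segment. Rescale the axes linearly so that $\rho(e_i)=1$ for the standard unit vectors $e_i$.

The monotone set $\{x\in I^n\mid\rho(x)>1\}$ has no bad configuration. Let $F_i$ be the maps given for it by Theorem \ref{thA}$(e)$. Say that an interval $J=[p,q]\subset I$, $p<q$, of the $k$-th axis \textit{dominates} an interval of the $i$-th axis if all increments of $F_i$ on the latter are bounded by one real multiple of $F_k(q)-F_k(p)$. This relation is transitive. We show that every such $J$ dominates $I$ on every axis.

Let $i\ne k$ and $\rho(qe_k+re_i)<1$, and take $u\in[0,r]$. Give the other $n-2$ coordinates a common value in $I$ such that the point with $x_k=(p+q)/2$ and $x_i=u$ has gauge $1$. For $u',u''\in I$ near $u$, the point with $(x_k,x_i)=(p,u'')$ has gauge less than $1$, and the point with $(x_k,x_i)=(q,u')$ has gauge greater than $1$. Hence
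$$
F_i(u'')-F_i(u')\prec F_k(q)-F_k(p).
$$
By compactness of $[0,r]$, the interval $J$ dominates $(0,r]$ on the $i$-th axis.

Now let an axis $j$ and $r<1$ be arbitrary, and choose $i\notin\{j,k\}$. By the previous paragraph, a compact interval of the $i$-th axis close enough to $0$ is dominated by $J$ and dominates $(0,r]$ on the $j$-th axis. So $J$ dominates $(0,r]$ on every axis.

Finally, for $i\ne j$ choose $r<1$ with $\rho(e_i/2+re_j)>1$. For $u\in[1/2,1)$ and small $\varepsilon>0$, the point with $x_i=u$ and all other coordinates $\varepsilon$ has gauge less than $1$. Changing its coordinates $x_i,x_j$ to $1/2,r$ makes the gauge greater than $1$. Hence $F_i(u)-F_i(1/2)\prec F_j(r)-F_j(\varepsilon)$, and $J$ also dominates $[1/2,1)$.

By \eqref{val}, all positive increments of all $F_i$ have the same leading index $t_0$. The real functions $f_i(r)=F_i(r)(t_0)$ are strictly increasing and, by domination, bounded. Put $f(x)=\sum f_i(x_i)$. If $x,y\in I^n$ and $\rho(x)<1<\rho(y)$, then $\sum(F_i(y_i)-F_i(x_i))$ is positive and vanishes before $t_0$, so $f(x)\le f(y)$. By strict monotonicity there is a number $c$ such that, on $I^n$, we have $f<c$ where $\rho<1$ and $f>c$ where $\rho>1$.

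It remains to extend $f$. On each side of $0$ the volume of the sections decreases continuously and strictly to zero. Since the sections are nested, each negative interior level $r$ has a unique $r^+\in I$ with $S_r=S_{r^+}$, and $r^+$ is monotone in $r$. Put $f_i(r)=f_i(r^+)$, and let $f_i$ be a sufficiently large constant outside the projection of $S$. Then $s\cdot(c-f)>0$ a.e., so $S$ is additive. \hfill$\square$

\section*{Conclusion}

Theorem \ref{thA} extends Lorentz's description to all dimensions, with step-additivity in place of additivity and with the scales on the axes left free. It is not a criterion for uniqueness in a prescribed scale. Example \ref{ex1} shows that for $n\ge3$ no condition invariant under changes of scales can be one. For strictly convex bodies, Theorem \ref{thD} gives such a criterion.

By Theorems \ref{thB} and \ref{thC}, the non-well-ordered families in the step-affine characterization of faces are unavoidable in a classical problem of tomography. Every countable order is needed, and so is the real line. An infinite decreasing sequence is needed even for a convex body in three-dimensional space.

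\end{document}
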